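# On the Number of Particles Required by Adaptive Resampling Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sequential Monte Carlo algorithms that resample when a measure of weight degeneracy crosses a threshold. The transitions satisfy the mixing condition $M(x,\cdot)\ge\delta M(y,\cdot)$, the thresholds lie in a fixed compact subset of $(0,\infty)$, and the ratios of the potential functions are bounded by a fixed, sufficiently large constant. For effective sample size criteria we prove a time-uniform exponential concentration inequality for the adaptive algorithm itself, and we construct finite models showing that its dependence on $\delta$ is optimal. For the usual effective sample size, the worst-case mean square error with $N$ particles has order $\min(1,\delta^{-5/2}/N)$. For its $\ell^p$ version, the number of particles needed for a small fixed accuracy has order $\delta^{-3/2-1/(p-1)}$ if $p\ge2$, and $\delta^{-5p/(4(p-1))}$ if $1<p\le2$. For the two relative entropy criteria computed from normalized weights, no polynomial number suffices. We prove the worst-case lower bounds $\exp(c/(\delta\log(1/\delta)))$ and $\exp(c/\sqrt\delta)$.

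**Key-words:** Sequential Monte Carlo, adaptive resampling, effective sample size, entropy criteria, concentration inequalities, lower bounds.

## 1 Introduction

A sequential Monte Carlo algorithm approximates a flow of Feynman–Kac measures by a weighted particle system. The system must be resampled from time to time. Following [11], this is usually done when an empirical criterion, such as the effective sample size, crosses a threshold. We ask how many particles each criterion needs in order to achieve a given precision uniformly in time.

Del Moral, Doucet and Jasra [4] analyze these algorithms by coupling them with a reference algorithm that resamples at deterministic times. Under one-step mixing with constant $\delta$, their Theorem 5.6 bounds the probability of an error $\epsilon\le1/2$ of the reference algorithm by
$$6\exp\big(-N\epsilon^2\delta^5/(32\,\bar r^{\,3})\big),$$
uniformly in time. Here $\bar r$ bounds the ratio of the weights accumulated between two resampling times, which an effective sample size threshold does not control. The transfer to the adaptive algorithm costs a further term, whose constants depend on the horizon and on the distance between the thresholds and the limiting criteria.

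We determine how far this estimate can be improved. For the effective sample size, the inequality holds for the adaptive algorithm with no coupling term. The constant $\bar r$ can be replaced by the ratio of a single potential function, and $\delta^5$ by $\delta^{5/2}$. The exponent $5/2$ cannot be lowered. Part of this cost is caused by the criterion: on our extremal model, for large $N$, resampling at every step reduces the mean square error by a factor of order at least $1/\delta$. We also find the optimal exponent for every $\ell^p$ effective sample size, $1<p<\infty$. For the entropy criterion of [4], computed with normalized weights, no bound polynomial in $1/\delta$ is possible.

The closest earlier work is that of Whiteley, Lee and Heine [12]. They showed that keeping the effective sample size above a fixed fraction of $N$ gives time-uniform $\mathbb L_m$ bounds under strong mixing. We use their observation that the criterion controls the quadratic variation of the sampling errors. They do not give concentration estimates or the optimal order of the constants. The $\ell^p$ criteria were studied by Huggins and Roy [8], and central limit theorems for adaptive resampling are given in [4, 7].

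For resampling at every step, Bernstein-type inequalities are proved in [6]. The standard uniform bound of [3], as recorded in [9, Lemma 2.3], gives a mean square error of order $\delta^{-6}/N$. Recent work such as [5] relaxes the mixing condition. We know of no published lower bound that separates adaptive criteria by their dependence on the mixing constant.

Our upper bound starts from the usual telescoping decomposition [3, Chapter 7]. We do not estimate its terms by a fixed rate of forgetting. Each local error is instead charged to the increase, during the same step, of a bounded measure of dispersion. The lower bounds use the fact that the criteria are insensitive to degeneracy inside a set of small current mass, even when that set dominates the future.

### 1.1 Structure of the article

Section 2 describes the algorithms and states the results. Section 3 contains the concentration analysis. Section 4 constructs the extremal models for the effective sample size criteria, and Section 5 treats the entropy criteria. Two technical lemmas are proved in the appendix.

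## 2 The Main Results

### 2.1 Notation and models

We write $\mu(f)=\int f\,d\mu$ and $M(f)(x)=\int M(x,dy)f(y)$. The uniform norm is $\|\cdot\|$, and the $\mathbb L_m$ norm of a random variable is $\|\cdot\|_m$.

Let $(X_k)_{k\ge0}$ be a Markov chain with initial law $\eta_0$ and transitions $M_k$, and let $G_k$ be positive potential functions. We set
$$\gamma_n(f)=\mathbb E\Big[f(X_n)\prod_{k=0}^nG_k(X_k)\Big],\qquad \widehat\eta_n(f)=\gamma_n(f)/\gamma_n(1).$$
Our regularity condition, with $\delta\in(0,1]$ and $r\ge1$, is
$$(\mathcal M)_{\delta,r}\qquad M_k(x,\cdot)\ge\delta\,M_k(y,\cdot)\quad\text{and}\quad G_k(x)\le r\,G_k(y)\qquad\text{for all }k,x,y.$$

### 2.2 Adaptive particle models

At time $k$ there are $N$ particles $\xi_k^i$, with prior weights $v_k^i$ summing to one. Initially $v_0^i=1/N$ and the particles are independent with law $\eta_0$. We put
$$\eta_k^N=\sum_iv_k^i\,\delta_{\xi_k^i},\qquad \omega_k^i=\frac{v_k^iG_k(\xi_k^i)}{\eta_k^N(G_k)},\qquad \widehat\eta_k^N=\sum_i\omega_k^i\,\delta_{\xi_k^i}.$$
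The algorithm then decides whether to resample.

- If it does not, then $v_{k+1}=\omega_k$ and the particles move independently according to $M_{k+1}$.
- If it does, then $v_{k+1}^i=1/N$. It draws $N$ ancestors independently, from laws whose average is $\widehat\eta_k^N$, and moves them independently according to $M_{k+1}$.

This covers multinomial resampling and the acceptance–rejection selection of [4].

Let $\mathcal F_k$ be the history up to and including the decision at time $k$. Given $\mathcal F_{k-1}$, the particles $\xi_k^i$ are independent, and the mean of $\eta_k^N$ is
$$\mu_k:=\widehat\eta_{k-1}^NM_k\qquad(\mu_0:=\eta_0).$$

### 2.3 The criteria

For $1<p<\infty$, let
$$\mathcal C_p(\omega)=N^{p-1}\sum_i(\omega^i)^p-1.$$
The usual effective sample size is $N/(1+\mathcal C_2)$. We also consider the two relative entropies
$$\mathcal C_0(\omega)=-\frac1N\sum_i\log(N\omega^i),\qquad \mathcal C_1(\omega)=\sum_i\omega^i\log(N\omega^i).$$
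The first is the criterion of [4, Section 2.3.4], with the weights rescaled to have mean one. The second is the perplexity criterion; see [2].

A *$\mathcal C$-rule with parameter $a\ge1$* resamples at time $k$ exactly when $\mathcal C(\omega_k)\ge a_k$, where $a_k\in[1/a,a]$. The thresholds may depend on the past and may be randomized, as in [4].

### 2.4 Statement of the results

Define
$$V_p(\delta,N)=\begin{cases}\delta^{-\frac32-\frac1{p-1}}\;N^{-1},&2\le p<\infty,\\[2pt] \delta^{-\frac52}\;N^{-\frac{2(p-1)}p},&1<p\le2.\end{cases}$$

**Theorem 2.1** *Let $1<p<\infty$. Assume $(\mathcal M)_{\delta,r}$ and use a $\mathcal C_p$-rule with parameter $a$. There is a constant $C=C(p,a,r)$ such that, for all $n\ge0$, $N\ge1$, $\epsilon>0$ and measurable $f$ with values in $[0,1]$,*
$$\mathbb P\big(|[\widehat\eta_n^N-\widehat\eta_n](f)|\ge\epsilon\big)\le4\exp\Big(-\frac{\epsilon^2}{C\,V_p(\delta,N)}\Big).$$
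*The mean square error and the absolute bias are at most $C\,V_p(\delta,N)$.*

**Theorem 2.2** *Let $1<p<\infty$ and $a\ge1$. There are positive constants $r,c,C$, depending only on $(p,a)$, with the following property. Let $\delta\in(0,1]$ and $N\ge1$. If $p<2$, assume also that $N\le\delta^{-4p/(3(p-1))}$. Then there are a model with at most six states satisfying $(\mathcal M)_{\delta,r}$, a time $n$ and an indicator function $f$ such that every $\mathcal C_p$-rule with parameter $a$ satisfies*
$$\mathbb E\big([\widehat\eta_n^N-\widehat\eta_n](f)^2\big)\ge c\,\min\big(1,V_p(\delta,N)\big).$$
*If $p\ge2$ and $\delta\le c$, a single choice of model, $n$ and $f$ serves for all $N\ge C\delta^{-3/2-1/(p-1)}$. On that model, resampling at every step has mean square error at most $C\delta^{-3/2}/N$.*

Thus, for a small fixed accuracy and as $\delta\to0$, the necessary and sufficient number of particles has order $\delta^{-3/2-1/(p-1)}$ for $p\ge2$ and $\delta^{-5p/(4(p-1))}$ for $p\le2$. Both orders equal $\delta^{-5/2}$ at $p=2$.

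**Theorem 2.3** *Let $a\ge1$, and put $L_0(\delta)=1/(\delta\log(1/\delta))$ and $L_1(\delta)=\delta^{-1/2}$. There is $c=c(a)>0$ with the following property. For $\delta\le c$ and $e\in\{0,1\}$, there are a four-state model satisfying $(\mathcal M)_{\delta,6}$, a time $n$ and an indicator function $f$ such that every $\mathcal C_e$-rule with parameter $a$ satisfies*
$$\mathbb P\big(|[\widehat\eta_n^N-\widehat\eta_n](f)|\ge1/4\big)\ge1/2\qquad\text{for all }N\le\exp\big(c\,L_e(\delta)\big).$$

These are worst-case results, and the examples are time-inhomogeneous. We do not prove matching upper bounds for the entropy criteria, and we do not optimize the dependence on $a$ and $r$.

## 3 Concentration analysis

In this section and in the appendix, $c$, $C$, $C_0$ and $\kappa_0$ are positive universal constants, unless stated otherwise.

### 3.1 A general estimate

Assume $(\mathcal M)_{\delta,r}$ and put $q=r/\delta$. Fix $n$ and a function $f$ with values in $[0,1]$. Starting from $H_n=G_n$ and $F_n=f$, define
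$$H_k=G_k\,M_{k+1}(H_{k+1}),\qquad P_{k+1}(g)=\frac{M_{k+1}(H_{k+1}g)}{M_{k+1}(H_{k+1})},\qquad F_k=P_{k+1}(F_{k+1}).$$
Note that $\sup H_k\le q\inf H_k$. Let
$$w_k=\frac{H_k}{\mu_k(H_k)},\qquad \pi_k^-(g)=\mu_k(w_kg),\qquad \pi_k(g)=\frac{\eta_k^N(w_kg)}{\eta_k^N(w_k)},\qquad U_k=\pi_k(F_k).$$
The definitions give $\pi_{k+1}^-=\pi_kP_{k+1}$. With $U_{-1}:=\widehat\eta_n(f)$, it follows that
$$U_{k-1}=\pi_k^-(F_k)\quad(0\le k\le n),\qquad U_n=\widehat\eta_n^N(f).$$
The first-order part of $U_k-U_{k-1}$ is the martingale difference
$$I_k=\eta_k^N\big(w_k(F_k-U_{k-1})\big).$$

**Theorem 3.1** *Consider any resampling rule for which there are constants $b,\beta\ge0$ such that*
$$\sum_i(v_k^i-b)_+^2\le\beta\qquad\text{almost surely, for all }k.\tag{3.1}$$
*Put $\tau=b+q\beta$ and $\kappa=q^{3/2}\tau$. For $k\le n$ and $\lambda\in\mathbb R$,*
$$\log\mathbb E\,e^{\lambda(U_k-U_{-1})}\le C\kappa\,(\lambda^2+|\lambda|).\tag{3.2}$$
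*If $\kappa\le\kappa_0$, then also*
$$\Big\|U_n-U_{-1}-\sum_{k=0}^nI_k\Big\|_2\le C\kappa.\tag{3.3}$$

Since $|U_k-U_{-1}|\le1$, the choice $\lambda=\pm\epsilon/(2C\kappa)$ in (3.2) gives
$$\mathbb P(|U_k-U_{-1}|\ge\epsilon)\le4\,e^{-\epsilon^2/(4C\kappa)}.\tag{3.4}$$
Integrating, the mean square error is at most $16C\kappa$. Letting $\lambda\to0$ in (3.2), the absolute bias is at most $C\kappa$.

**Proof of Theorem 2.1:** A $\mathcal C_p$-rule ensures that $\sum_i(v_k^i)^p\le(1+a)N^{1-p}$.

For $p\ge2$, take $b=q^{1/(p-1)}/N$. Since $(v-b)_+^2\le b^{2-p}v^p$, condition (3.1) holds with $q\beta=(1+a)b$.

For $p\le2$, take $b=0$ and $\beta=((1+a)N^{1-p})^{2/p}$.

In both cases $\kappa\le C(p,a,r)\,V_p(\delta,N)$. ∎

**Remark 3.2** Resampling at every step satisfies (3.1) with $b=1/N$ and $\beta=0$. This gives the benchmark $C\delta^{-3/2}/N$ in Theorem 2.2.

The same order holds for the unnormalized criteria (2.8), (2.11) and (2.13) of [4], when $G_k\le1$ and the threshold parameters are fixed and positive. Indeed, each cumulated weight is then at most one, and the criterion bounds their mean from below. Unlike the criteria of Section 2.3, these change when the potentials are multiplied by constants.

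### 3.2 Two local lemmas

If $\kappa>\kappa_0$, then (3.2) follows from $|U_k-U_{-1}|\le1$. We therefore assume that $\kappa\le\kappa_0$, with $\kappa_0$ small.

Fix $k$ and condition on $\mathcal F_{k-1}$. We drop the index $k$ from $\mu$, $w$, $\pi$, $\pi^-$ and $\eta^N$. Define
$$[\![\varphi]\!]=\max\big(\mu(\varphi^2)^{1/2},\,q^{-1/2}\|\varphi\|\big),\qquad s(\varphi)=\sqrt\tau\,[\![\varphi]\!],\qquad \zeta=\sqrt{q\tau}.$$
These norms increase with $|\varphi|$. Since $\mu(w)=1$ and $1/q\le w\le q$, we have $s(w)\le\zeta$. Also $\zeta^2\le\kappa$.

**Lemma 3.3** *The following hold conditionally on $\mathcal F_{k-1}$. For bounded $\varphi$, we have $\|[\eta^N-\mu](\varphi)\|_2\le Cs(\varphi)$. Next, let $|g|\le1$ with $\pi^-(g)=0$, and put $s=s(wg)$ and $R=\pi(g)-\eta^N(wg)$. Then*
$$\|\pi(g)\|_2\le Cs,\qquad |\mathbb E\,\pi(g)|\le\|R\|_2\le C\zeta s,\tag{3.5}$$
$$\log\mathbb E\,e^{\lambda\pi(g)}\le C_0\,(\lambda^2s^2+|\lambda|\zeta s)\qquad\text{for }|\lambda|\le c/\zeta^2.\tag{3.6}$$

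For $k<n$, write $u=U_{k-1}$ and introduce the $\mathcal F_{k-1}$-measurable objects
$$\begin{aligned}\ell_k&=P_{k+1}(|F_{k+1}-u|),& D_k&=\pi^-(\ell_k-|F_k-u|),\\ S_k&=\pi^-P_{k+1}\big((F_{k+1}-u)^2\big),& \Delta_k&=S_k-\pi^-\big((F_k-u)^2\big).\end{aligned}$$
By Jensen's inequality, $D_k$ and $\Delta_k$ are nonnegative. They are the gains in mean absolute deviation and in variance during one step. The next lemma shows that a large local error forces both gains to be large.

**Lemma 3.4** *For $k<n$,*
$$\zeta\,s(w\ell_k)\le\kappa D_k,\qquad \zeta\,s(w)\,S_k\le2\kappa\Delta_k,\qquad s(w\ell_k)^2\le4\kappa\Delta_k.$$

Both lemmas are proved in the appendix.

### 3.3 Summing the local errors

**Lemma 3.5** *The sum $T=\sum_{0\le k<n}D_k$ satisfies $\mathbb E(T^m)\le m!\,2^m$ for all $m\ge1$. In particular $\mathbb E\,e^{tT}\le e^{4t}$ for $0\le t\le1/4$.*

**Proof:** Put $A_{k-1}=\pi_k^-(|F_k-U_{k-1}|)\in[0,1]$. Fix $k<n$ and condition on $\mathcal F_{k-1}$. With $\vartheta=P_{k+1}(\operatorname{sign}(F_{k+1}-u))$, we have
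$$A_k=\pi P_{k+1}(|F_{k+1}-U_k|)\ge\pi(\ell_k)-\pi(\vartheta)\,(U_k-u).$$
Let $Z=\eta^N(w)$. Since $1/Z\ge2-Z$, Lemma 3.3 gives
$$\mathbb E\,\pi(\ell_k)\ge\mu(w\ell_k)-\operatorname{Cov}\big(\eta^N(w\ell_k),Z\big)\ge A_{k-1}+D_k-C\zeta\,s(w\ell_k).$$
Now apply (3.5) to $F_k-u$, whose modulus is at most $\ell_k$, and to $(\vartheta-\pi^-(\vartheta))/2$. This gives
$$\big|\mathbb E[\pi(\vartheta)(U_k-u)]\big|\le|\mathbb E(U_k-u)|+\|\pi(\vartheta)-\pi^-(\vartheta)\|_2\,\|U_k-u\|_2\le C\zeta\,s(w\ell_k).$$
By Lemma 3.4, and for small $\kappa_0$,
$$\mathbb E(A_k\mid\mathcal F_{k-1})\ge A_{k-1}+(1-C\kappa)D_k\ge A_{k-1}+D_k/2.$$
Summing, we get $\mathbb E(\sum_{k\le j<n}D_j\mid\mathcal F_{k-1})\le2$ for every $k$.

We finish with the argument of Khas'minskii [10]. We have $T^m\le m!\sum_{k_1\le\dots\le k_m}D_{k_1}\cdots D_{k_m}$. Conditioning successively, starting with the last index, bounds the expectation of this sum by $2^m$. ∎

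**Proof of Theorem 3.1:** Let $0<\lambda\le c/\kappa$ with $c$ small, and set $\alpha=24C_0\kappa\lambda\le1/2$. The function $\Theta(x)=x-\alpha x^2$ maps $[0,1]$ into itself and is $1$-Lipschitz there. Define $Y_{k-1}=\pi_k^-(\Theta(F_k))$.

For $k<n$ we have $Y_k=\pi P_{k+1}(\Theta(F_{k+1}))$, and
$$\pi^-P_{k+1}(\Theta(F_{k+1}))=Y_{k-1}-\alpha\Delta_k=\Theta(u)-\alpha S_k.$$
Hence
$$Y_k-Y_{k-1}=-\alpha\Delta_k+\pi(g),\qquad g:=P_{k+1}(\Theta(F_{k+1}))-\Theta(u)+\alpha S_k.$$
Here $\pi^-(g)=0$, $|g|\le1$ and $|g|\le\ell_k+\alpha S_k$. Lemma 3.4 yields
$$s(wg)^2\le12\kappa\Delta_k,\qquad \zeta\,s(wg)\le\kappa D_k+2\alpha\kappa\Delta_k.$$
If $\kappa_0\le1/(4C_0)$, then (3.6) gives
$$\log\mathbb E\big(e^{\lambda(Y_k-Y_{k-1})}\mid\mathcal F_{k-1}\big)\le\big(-\alpha+12C_0\kappa\lambda+2C_0\kappa\alpha\big)\lambda\Delta_k+C_0\lambda\kappa D_k\le C_0\lambda\kappa D_k.$$
Therefore $\mathbb E\exp(\lambda(Y_k-Y_{-1})-C_0\lambda\kappa T)\le1$ for $k<n$. Moreover $U_k-U_{-1}\le Y_k-Y_{-1}+\alpha$. By the Cauchy–Schwarz inequality and Lemma 3.5,
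$$\mathbb E\,e^{\lambda(U_k-U_{-1})/2}\le e^{\lambda\alpha/2}\big(\mathbb E\,e^{C_0\lambda\kappa T}\big)^{1/2}\le e^{C\kappa(\lambda^2+\lambda)}.$$
The last increment $U_n-U_{n-1}$ contributes a factor of the same form, by (3.6) with $s\le\zeta$.

This proves (3.2) for $0<\lambda\le c/(2\kappa)$. For larger $\lambda$ it follows from $|U_k-U_{-1}|\le1$. For negative $\lambda$, replace $f$ by $1-f$.

To prove (3.3), let $R_k=U_k-U_{k-1}-I_k$ and set $D_n=1$. By (3.5) and Lemma 3.4, $\mathbb E(R_k^2\mid\mathcal F_{k-1})\le C\kappa^2D_k^2$ for all $k\le n$. The predictable part and the martingale part of $\sum_kR_k$ thus each have $\mathbb L_2$ norm at most $C\kappa\|T+1\|_2\le C\kappa$. ∎

## 4 Extremal models for the effective sample size

The idea, for $p=2$, is as follows. A state of mass about $\delta$ has future value about $1/\delta$. The weights in that state are made so uneven that its mass rests on about $\delta^2N$ particles, without triggering the criterion. This produces a variance of order $\delta^{-2}/N$. The operation can be repeated about $\delta^{-1/2}$ times before the errors are forgotten.

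In this section $c$ and $C$ depend only on $(p,a)$. We use a small number $\varepsilon=\varepsilon(p,a)$, which is fixed in the proof of Lemma 4.3. The constants that appear before that point do not depend on it. We always take $\delta$ small in terms of $(p,a,\varepsilon)$, and $o(1)$ refers to $\delta\to0$.

**Proposition 4.1** *There are $r,c,\delta_0>0$ and $V_0\in(0,1]$, depending only on $(p,a)$, with the following property. Suppose that $\delta\le\delta_0$ and $V:=V_p(\delta,N)\le V_0$. If $p<2$, suppose also that $V\ge\delta^{1/6}/8$. Then the model below satisfies $(\mathcal M)_{\delta/2,r}$, and every $\mathcal C_p$-rule with parameter $a$ has mean square error at least $cV$.*

### 4.1 Description of the model

**Parameters.** We choose a mass $\nu$ and a weight $W_*$ linked by $\nu W_*^{p-1}=\varepsilon$.

- If $p\ge2$, take $\nu=\delta$. The model then does not depend on $N$.
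- If $p<2$, take $W_*=(\varepsilon N/200)^{1/p}$. Then $\nu$ is a constant multiple of $\delta^{5/4}\sqrt V$.

Under the hypotheses of the proposition, in both cases,
$$\delta^{3/2}\le\nu\le\delta,\qquad N\nu/W_*\ge200.\tag{4.1}$$
Moreover, $\delta^{-5/2}\nu W_*/N$ equals $V$ times a positive constant depending only on $(p,\varepsilon)$. Set
$$J=\lceil\tfrac12\log_2(1/\delta)\rceil,\qquad g=W_*^{1/J},\qquad \sigma=\frac1{2g},\qquad \theta=2^J\nu\in[\delta,2\sqrt\delta].$$
By (4.1), $g^{p-1}=(\varepsilon/\nu)^{1/J}\in[3,9]$ for small $\delta$. Hence
$$\Lambda:=\sigma g^p\ge3/2,\qquad \theta\Lambda^J=\varepsilon,\qquad \theta\sigma^J=\nu/W_*.\tag{4.2}$$

**Transitions.** There are three sites, divided into the classes $\{0,1\}$ and $\{2\}$. Time is divided into cycles of length $4J$. The *phase* of time $k$ is the $j\in\{1,\dots,4J\}$ with $j\equiv k$ modulo $4J$. The horizon is $n=4J\lfloor c_1\delta^{-1/2}\rfloor$, where $c_1$ is chosen in Lemma 4.2. The test function is $f=1_{\{0,1\}}$.

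Let $K_k$ be the Markov transition that preserves both classes and is specified by the following table. The table also gives $G_k(1)$, and we set $G_k(0)=1$.

| phase | $K_k(0,1)$ | $K_k(1,1)$ | $G_k(1)$ |
|---|---|---|---|
| $1\le j<J$ | $\delta$ | $\delta$ | $1$ |
| $j=J$ | $\theta$ | $\theta$ | $1$ |
| $J<j\le2J$ | $\delta$ | $\sigma$ | $g$ |
| $2J<j\le4J$ | $\delta$ | $\sigma$ | $4g$ |

The transition of the model is $M_k=(1-\delta)K_k+\delta\Gamma$. Here $\Gamma$ sends $0$ and $1$ to $2$, and sends $2$ to $0$ or $1$ with equal probabilities. Every entry of $M_k$ is at least $\delta/2$.

**The potential at site 2.** Define $\widehat H_n=G_n$ and $\widehat H_k=G_kK_{k+1}(\widehat H_{k+1})$. On $\{0,1\}$ these functions are determined by the table. We choose $G_k(2)$ so that
$$\widehat H_k(2)=\psi_k\,\widehat H_k(0),\qquad \psi_k:=2^{\,J-|j-2J|/2}.$$
With $\varphi_k=\widehat H_k(1)/\widehat H_k(0)$, this means that $G_n(2)=1$ and
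$$G_k(2)=\frac{\psi_k}{\psi_{k+1}}\big(1+K_{k+1}(0,1)(\varphi_{k+1}-1)\big).\tag{4.3}$$
The initial law is supported on $\{0,2\}$ and is proportional there to $1/H_0$.

**Marks.** Finally we add a coordinate $y\in\{0,1\}$, drawn afresh at every step with $\mathbb P(y=1)=\varrho$. The constant $\varrho\in(0,1/2)$ is chosen so that $3^{-p}(2\varrho)^{1-p}\ge1+a$. At phase $J-1$ the potential is multiplied by $(1+y/\varrho)/2$.

This factor has mean one. At all other phases, $H_k$ and $F_k$ are therefore the same functions of the site as in the model without marks. The marks do not affect the mixing constant.

### 4.2 Semigroup estimates

**Lemma 4.2** *We have $1\le\varphi_k\le8g\psi_k^2$ for all $k$, and $\varphi_k\ge1/(8\delta)$ at phase $2J$. The potentials lie in $[c,C]$. For a suitable $c_1$, and apart from the mark factor,*
$$1\le\frac{H_k}{(1-\delta)^{n-k}\widehat H_k}\le1.01,\qquad F_k\ge0.99\ \text{ on }\{0,1\},\qquad F_k(2)\le0.01.\tag{4.4}$$

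**Proof:** Index $\varphi$ by the phase. When the next transition has equal rows on $\{0,1\}$, we have $\varphi_j=G_j(1)$. Thus $\varphi_j=1$ for $j<J$, and $\varphi_{4J}=4g$. For $J\le j<4J$,
$$\varphi_j=G_j(1)\,\frac{1+\sigma(\varphi_{j+1}-1)}{1+\delta(\varphi_{j+1}-1)}.$$
Since $\sigma\ge\delta$, backward induction gives $\varphi_j\ge1$.

For $2J<j<4J$ we have $\varphi_j\le2\varphi_{j+1}+4g$, and so $\varphi_j\le8g\,2^{4J-j}$. For $J\le j\le2J$ we have $\varphi_j\le\varphi_{j+1}/2+g$, and so $\varphi_j\le2g\,2^j+2g$. This proves the upper bound.

For $2J<j<4J$ we also have $1/\varphi_j\le(1/\varphi_{j+1}+\delta)/2$. Hence $1/\varphi_{2J+1}\le2\cdot4^{-J}+\delta\le3\delta$, and $1/\varphi_{2J}\le2(1/\varphi_{2J+1}+\delta)\le8\delta$.

The upper bound shows that $K_k(0,1)\varphi_k\le C$ at every phase. By (4.3), $G_k(2)\in[c,C]$.

The ratio $\Gamma(\widehat H_k)/K_k(\widehat H_k)$ is at most $\psi_k$ on $\{0,1\}$, and at most $\varphi_k/\psi_k\le8g\psi_k$ at site $2$. Therefore
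$$(1-\delta)K_k(\widehat H_k)\le M_k(\widehat H_k)\le(1-\delta)(1+C\delta\psi_k)K_k(\widehat H_k).$$
The sum of $\delta\psi_k$ over one cycle is at most $C\sqrt\delta$. Choose $c_1$ so that $\prod_{1\le k\le n}(1+C\delta\psi_k)\le1.01$. Backward induction then gives the first part of (4.4).

Finally, $(1-\delta)^{n-k}\widehat H_k$ is the contribution to $H_k$ of the paths that never change class. This gives the bounds on $F_k$. ∎

The model thus satisfies $(\mathcal M)_{\delta/2,r}$ with $r=r(p,a)$, and Theorem 3.1 applies with $\kappa\le CV$. By (4.4) and the choice of $\eta_0$, we have $|U_{-1}-1/2|\le0.01$. For small $V_0$, (3.4) gives
$$\mathbb P\big(1/4\le U_k\le3/4\big)\ge0.99\qquad\text{for every }k.\tag{4.5}$$

Let $h_k=H_k/((1-\delta)^{n-k}\widehat H_k(0))$. Away from phase $J-1$, the values of $h_k$ at the three sites lie between $(1,\varphi_k,\psi_k)$ and $1.01$ times these numbers. At such a time, $U_{k-1}\ge1/4$ implies $\pi_k^-(\{0,1\})\ge1/5$, and hence
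$$\mu_k(h_k)\le6\big(1+\mu_k(\{1\})\varphi_k\big).\tag{4.6}$$

### 4.3 The error produced by one cycle

**Lemma 4.3** *For every time $k\le n$ of phase $2J$, we have $\mathbb E(I_k^2)\ge c\,\delta^{-2}\nu W_*/N$.*

**Proof:** Let $t=k-J$, which has phase $J$.

*Step 1: the marks force a resampling at time $t-1$.* Let $u^i$ be the normalized weights at time $t-1$ before the mark factor is applied. They are independent of the marks at that time. Since $V\le1$, $N$ tends to infinity as $\delta\to0$, and
$$\max_iu^i\le C\big((1+a)N^{1-p}\big)^{1/p}=o(1).$$
By Chebyshev's inequality, with probability at least $0.99$ there are at most $2\varrho N$ marked particles and their $u$-weight is at least $\varrho/2$. Their $\omega$-weight is then at least $1/3$. Jensen's inequality gives $1+\mathcal C_p\ge3^{-p}(2\varrho)^{1-p}\ge1+a$, so the algorithm resamples.

In Steps 2 and 3 we condition on $\mathcal F_{t-1}$, and we assume that this resampling occurs and that $U_{t-1}\ge1/4$. We have $\mu_t(\{1\})\le\theta$ and $\theta\varphi_t\le C$. By (4.6),
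$$\mu_t(\{2\})\le C/\psi_t=o(1).$$
Hence $\widehat\eta_{t-1}^N(\{2\})=o(1)$, and so $\mu_t(\{1\})\ge\theta/2$.

*Step 2: no resampling occurs at times $t,\dots,k-1$.* Let the particles evolve from time $t$ without resampling. This free system agrees with the algorithm until the criterion is triggered. Its particles are independent, and their average law $\overline{\mathbb P}$ is that of the chain started from $\mu_t$.

For $0\le j<J$, put
$$W_j=\prod_{l=0}^jG_{t+l}(X_{t+l}),\qquad \widetilde W_j=g^{\#\{1\le l\le j\,:\,X_{t+l}=1\}}.$$
By (4.3) and Lemma 4.2,
$$\prod_{l=0}^{J-1}\max\big(1,G_{t+l}(2)\big)\le\exp\Big(\delta\sum_{l=1}^J\varphi_{t+l}\Big)\le C.$$
Therefore $W_j\le C\widetilde W_j\le C\widetilde W_{J-1}$.

Let $y_j=\overline{\mathbb E}(\widetilde W_j^p;X_{t+j}=1)$ and $z_j=\overline{\mathbb E}(\widetilde W_j^p)$. Then $y_0\le\theta$, $z_0=1$, and
$$y_{j+1}\le\Lambda y_j+g^p\delta z_j,\qquad z_{j+1}\le z_j+y_{j+1}.$$
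As long as $z_0,\dots,z_{j-1}\le2$, the inequalities $\delta\le\theta$ and $\Lambda\ge3/2$ give $y_j\le C\theta\Lambda^j$. By (4.2), $z_j\le1+C\varepsilon$. For small $\varepsilon$, induction shows that this holds for all $j<J$.

Call a path *active* if it is not at site $0$ throughout $[t,k-1]$. This event has $\overline{\mathbb P}$-probability at most $\mu_t(\{1,2\})+2\delta J=o(1)$. Inactive paths have all their weights equal to one. Thus
$$\overline{\mathbb E}\big(1+\max_jW_j^p;\ \text{active}\big)\le C\big(z_{J-1}-1+o(1)\big)\le C\varepsilon.$$
By Markov's inequality, with probability at least $0.95$ the particle weights satisfy, for all $j<J$,
$$\frac1N\sum_i(W_j^i)^p\le1+C\varepsilon,\qquad \frac1N\sum_iW_j^i\ge1-C\varepsilon.$$
We now fix $\varepsilon$ so small that these inequalities imply $\mathcal C_p<1/a$ and $N^{-1}\sum_iW_j^i\in[1/2,2]$. On this event the algorithm does not resample at times $t,\dots,k-1$.

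*Step 3: the weights at site 1.* Count the free particles that stay at site $1$ throughout $[t,k-1]$. This count is a sum of independent indicators. By (4.1) and (4.2), its mean is
$$N\mu_t(\{1\})\big((1-\delta)\sigma\big)^{J-1}\ge N\nu/(2W_*)\ge100.$$
With probability at least $0.96$, there are at least $N\nu/(4W_*)$ such particles. Each has weight $W_*/g$.

The first moments $y_j'=\overline{\mathbb E}(\widetilde W_j;X_{t+j}=1)$ satisfy $y'_{j+1}\le y'_j/2+2g\delta$. Hence $y'_{J-1}\le2\nu+4g\delta\le C\delta$. With probability at least $0.95$, the sum of the free weights at site $1$ at time $k-1$ is therefore at most $C\delta N$.

Combining the three steps with (4.5), the following $\mathcal F_{k-1}$-measurable event has probability at least $1/2$: there is no resampling at time $k-1$, and
$$\sum_{i:\ \xi_{k-1}^i\text{ at site }1}(v_k^i)^2\ge c\,\frac{\nu W_*}N,\qquad \mu_k(\{1\})\le C\delta,\qquad \frac14\le U_{k-1}\le\frac34.$$

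*Step 4: the variance.* On this event, (4.6) and Lemma 4.2 give $1\le\mu_k(h_k)\le C$. The function $w_k(F_k-U_{k-1})$ is therefore at least $c/\delta$ at site $1$ and at most $1.01$ at site $0$.

A particle at site $1$ moves to each of these two sites with probability at least $c$. It thus contributes at least $c\,\delta^{-2}(v_k^i)^2$ to the conditional variance of $I_k$. Summing over these particles proves the lemma. ∎

**Proof of Proposition 4.1:** The variables $I_k$ are orthogonal, and there are $\lfloor c_1\delta^{-1/2}\rfloor$ cycles. By Lemma 4.3,
$$\Big\|\sum_kI_k\Big\|_2^2\ge c\,\delta^{-5/2}\nu W_*/N\ge cV.$$
By (3.3), $\|U_n-U_{-1}\|_2\ge c\sqrt V-CV$. This is at least $c\sqrt V/2$ when $V_0$ is small. ∎

**Proof of Theorem 2.2:** We may assume that $\delta_0\le V_0^6$. Let $\delta_*$ be the smallest number $\ge2\delta$ with $V_p(\delta_*,N)\le V_0$. Either $\delta_*=2\delta$ or $V_p(\delta_*,N)=V_0$. In both cases
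$$V_p(\delta_*,N)\ge c\min(1,V_p(\delta,N)).$$

Suppose that $\delta_*\le\delta_0$. For $p<2$, the restriction on $N$ says that $V_p(\delta,N)\ge\delta^{1/6}$, and it follows that $V_p(\delta_*,N)\ge\delta_*^{1/6}/8$. So Proposition 4.1 applies with $\delta_*$ in place of $\delta$, and its model satisfies $(\mathcal M)_{\delta,r}$.

Suppose that $\delta_*>\delta_0$. Then $\delta>\delta_0/2$ or $N\le C$. Using the restriction on $N$ when $p<2$, we get $\min(1,V_p(\delta,N))\le C/N$. Take $n=0$, $G_0=1$ and $\eta_0$ uniform on two points. The mean square error for the indicator of one point is $1/(4N)$.

For the last assertion, $\delta_*=2\delta\le\delta_0$ for all the values of $N$ concerned, and the model does not depend on $N$. The bound for resampling at every step is in Remark 3.2. ∎

## 5 Lower bounds for the entropy criteria

We now prove Theorem 2.3. The example uses a familiar failure of importance sampling, in which the mean weight is carried by paths too rare to be sampled; see [1]. The point is to produce this failure under the mixing condition while the criterion stays small. In this section $C$ is universal and $\delta$ is small in terms of $a$.

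### 5.1 Description of the model

Let $\ell=\lceil\log_2(1/\delta)\rceil$. With a small constant $c_1=c_1(a)$, put
$$L=\lfloor c_1/(\delta\ell)\rfloor\ \text{ for }\mathcal C_0,\qquad L=\lfloor c_1\delta^{-1/2}\rfloor\ \text{ for }\mathcal C_1.$$
Let $A=\lceil\log_2(16/(\delta L))\rceil$ and $n=L+A$. As $\delta\to0$, both $\delta L$ and $A/L$ tend to zero.

The states are $0,1,2,3$, with $X_0=0$, $G_0=1$ and $f=1_{\{1\}}$. At each step, with probability $4\delta$, the chain is *refreshed* to a uniform state. Otherwise it moves as follows.

- For $1\le k\le L$, state $0$ is fixed, and state $1$ goes to $1$ or $2$ with equal probabilities. States $2$ and $3$ are fixed unless $\ell$ divides $k$, in which case $2\to3$ and $3\to0$. The potential is $(1,g,\frac12,\frac12)$, where $g=(\frac12-\delta)^{-1}\in[2,3]$. Thus $g\,M_k(1,1)=1$.
- For $L<k\le n$, all states are fixed and the potential is $(1,2,1,1)$.

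Condition $(\mathcal M)_{\delta,6}$ holds. In the rest of this section, $\gamma_k(y)$ is the mass of the state $y$ and $|\gamma_k|$ is the total mass.

### 5.2 The criterion is not triggered

Run the particles without resampling up to time $L$, and let $W_k^i$ be their cumulated weights. Put
$$z_k(y)=\frac1N\sum_iW_k^i1_{\{\xi_k^i=y\}},\qquad \rho_k=\frac1N\sum_iW_{k-1}^i1_{\{i\text{ is refreshed at time }k\}},$$
with $\rho_0=0$, and let $B_k=\sum_{j\le k}\rho_j+\max_{j\le k}z_j(1)$. We have
$$z_k(2)\le\tfrac12\big(z_{k-1}(2)+z_{k-1}(1)+\rho_k\big),\qquad z_k(3)\le\tfrac12\big(z_{k-1}(y)+\rho_k\big),$$
where $y=2$ if $\ell$ divides $k$, and $y=3$ otherwise. By induction, $z_k(2)\le B_k$ and $z_k(3)\le B_k$.

When $\ell$ divides $k$, the weight released from $3$ to $0$ is at most
$$z_{k-1}(3)\le2^{-\ell}B_k+\sum_{j=k-\ell}^{k-1}\rho_j.$$
The weight that has entered state $0$ by refreshment or release is therefore at most $(2+\delta L)B_k\le3B_k$. It follows that the particles refreshed at least once contribute at most $6B_k$ to $|z_k|$. The other particles have weight one and form a fraction at least $1-B_k$ of the population. Hence
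$$1-B_k\le|z_k|\le1+6B_k.\tag{5.1}$$

The recursions above are linear. They therefore also hold for the means $\gamma_k=\mathbb E z_k$ and $\mathbb E\rho_k$, with $B_k$ formed from these means. If $|\gamma_{k-1}|\le2$, then
$$\mathbb E\rho_k\le8\delta,\qquad 0\le\gamma_k(1)-\gamma_{k-1}(1)\le6\delta.\tag{5.2}$$
Induction gives $|\gamma_k|\le1+84\delta L\le2$ for all $k\le L$.

The process $z_k(1)$ is a submartingale. By (5.2) and the inequalities of Markov and Doob, $B_L\le C\delta L$ with probability at least $0.95$. On this event, (5.1) and the bound $W_k^i\le3^L$ give, for all $k\le L$,
$$\mathcal C_1(\omega_k)=\frac1{N|z_k|}\sum_iW_k^i\log W_k^i-\log|z_k|\le C\delta L^2.$$

A particle does not visit $\{2,3\}$ before its first refreshment. From one refreshment to the next, it spends at most $2\ell$ steps there. Its expected total time in $\{2,3\}$ up to time $L$ is thus at most $8\ell\delta L$. Outside a further event of probability $0.05$, we get, for all $k\le L$,
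$$\mathcal C_0(\omega_k)=\log|z_k|-\frac1N\sum_i\log W_k^i\le C\ell\delta L.$$
Choose $c_1$ so that the relevant bound is below $1/a$. With probability at least $0.9$, the algorithm then agrees with the free system up to time $L$, and $1/2\le|z_L|\le2$.

### 5.3 The missing mass

Let $L'=\lceil c_2L\rceil$, with $c_2$ a small universal constant, and suppose that $N\le2^{L'}/20$. A given particle is in state $1$ throughout $[L-L',L]$ with probability at most $2^{-L'}$. With probability at least $0.95$, no particle does this.

The expected contribution of all other paths to $z_L(1)$ is $\gamma_L(1)-\gamma_{L-L'}(1)\le6\delta L'$. Together with Section 5.2, this gives an event $\Omega_0$ of probability at least $0.8$, determined by time $L$, on which there has been no resampling and
$$z_L(1)\le120\,\delta L',\qquad 1/2\le|z_L|\le2.$$

For the exact flow, $\gamma_k(0)\ge(1-4\delta)^L\ge1/2$ when $k\le L$. Hence $\gamma_L(1)\ge\delta L$. A path is refreshed during the last $A$ steps with probability at most $4\delta A$, and $16\le2^A\delta L\le32$. Therefore
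$$\gamma_n(1)\ge2^A(1-4\delta)^A\,\delta L\ge8,\qquad |\gamma_n|-\gamma_n(1)\le2\big(1+2^A\cdot4\delta A\big)\le4.$$
In particular $\widehat\eta_n(f)\ge1/2$.

For the algorithm, put $\gamma_k^N=\widehat\eta_k^N\prod_{j\le k}\eta_j^N(G_j)$. Whatever the resampling decisions,
$$\mathbb E\big(\gamma_k^N(\varphi)\mid\mathcal F_{k-1}\big)=\gamma_{k-1}^N\big(M_k(G_k\varphi)\big),$$
where the filtration now includes the refreshment indicators. On $\Omega_0$ we have $\gamma_L^N=z_L$. Since $G_k\ge1$ after time $L$, we also have $|\gamma_n^N|\ge1/2$. Thus, on $\Omega_0$,
$$\mathbb E\big(\widehat\eta_n^N(f)\mid\mathcal F_L\big)\le2\cdot2^A\big(z_L(1)+8\delta A\big)\le Cc_2+o(1)\le1/16,$$
for small $c_2$ and $\delta$. By Markov's inequality, $\widehat\eta_n^N(f)\le1/4$ with probability at least $0.8\times0.75>1/2$.

Finally, $2^{L'}/20\ge\exp(cL_e(\delta))$ for a suitable $c=c(a)$ and all small $\delta$. This proves Theorem 2.3. ∎

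## Appendix

### Proof of Lemma 3.3

Let $\mu^i$ be the conditional law of $\xi^i$, so that $\mu=\sum_iv^i\mu^i$. Fix a bounded function $\varphi\neq0$ and a real $t$ with $2\tau|t|\,\|\varphi\|\le1$.

If $v^i\le2b$, then $|tv^i\varphi|\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$, we obtain
$$\log\mathbb E\,e^{tv^i(\varphi(\xi^i)-\mu^i(\varphi))}\le2b\,t^2v^i\mu^i(\varphi^2).$$
For the remaining indices, Hoeffding's lemma gives the bound $t^2(v^i)^2\|\varphi\|^2/2$. By (3.1), the sum of $(v^i)^2$ over these indices is at most $4\beta$.

Adding the two contributions, we find that for every $s\ge s(\varphi)$,
$$\log\mathbb E\,e^{t[\eta^N-\mu](\varphi)}\le2t^2s^2\qquad\text{for }|t|\le1/(2\zeta s).\tag{A.1}$$
As $\zeta\le1/2$, we may take $t=\pm1/s(\varphi)$. This gives $\|[\eta^N-\mu](\varphi)\|_6\le Cs(\varphi)$, which contains the first assertion.

Put $\chi(x)=\min(x^2,|x|)$. If $s(\varphi)\le\zeta$, apply (A.1) with $s=\zeta$ and $t=\pm\min(x,1)/(4\zeta^2)$ to get
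$$\mathbb P\big(|[\eta^N-\mu](\varphi)|\ge x\big)\le2e^{-\chi(x)/(8\zeta^2)}.\tag{A.2}$$

Let $I=\eta^N(wg)$ and $Z=\eta^N(w)$. Then $\mathbb EI=0$, $\mathbb EZ=1$, $\pi(g)=I/Z$ and $R=I(1-Z)/Z$. We have $Z\ge1/q$, and $q\zeta^4=\kappa^2\le1$. By (A.2),
$$\mathbb E(Z^{-6})\le2^6+2\zeta^{-24}e^{-1/(32\zeta^2)}\le C.$$
Hölder's inequality now gives (3.5).

Next we claim that $|R|\le2\chi(I)+2\chi(1-Z)$. If $|1-Z|\ge1/2$, this follows from $|R|=|\pi(g)|\,|1-Z|\le|1-Z|$. Otherwise $|I|\le Z\le3/2$, and $|R|\le2|I|\,|1-Z|\le I^2+(1-Z)^2$, which proves the claim.

By (A.2), each of $\chi(I)/(16\zeta^2)$ and $\chi(1-Z)/(16\zeta^2)$ has exponential moment at most $3$. Hence $\mathbb E\exp(|R|/(64\zeta^2))\le3$. For $|\lambda|\le1/(256\zeta^2)$,
$$\mathbb E\,e^{2|\lambda R|}\le1+2|\lambda|\,\|R\|_2\,\|e^{2|\lambda R|}\|_2\le1+C|\lambda|\zeta s.$$
Also $\mathbb E\,e^{2\lambda I}\le e^{8\lambda^2s^2}$ by (A.1). Since $\pi(g)=I+R$, the Cauchy–Schwarz inequality gives (3.6). ∎

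### Proof of Lemma 3.4

Let $Q(x,dy)=w(x)P_{k+1}(x,dy)$. This kernel is a constant multiple of $G_k(x)M_{k+1}(x,dy)H_{k+1}(y)$, so
$$Q(x,\cdot)\le q\,Q(z,\cdot)\qquad\text{for all }x,z.\tag{A.3}$$
Put $g=F_{k+1}-u$. Then $\mu Q(g)=0$ and $w\ell_k=Q(|g|)$. We drop the index $k$. The three inequalities to be proved are equivalent to
$$[\![w\ell]\!]\le qD,\qquad [\![w]\!]\,S\le2q\Delta,\qquad [\![w\ell]\!]^2\le4q^{3/2}\Delta.$$
We use the following fact: if $\varphi\ge0$ and $\sup\varphi\le q\inf\varphi$, then $[\![\varphi]\!]^2\le\mu(\varphi)\|\varphi\|$.

*First inequality.* Let $a_\pm=Q(g_\pm)$ and $h_\pm=\|a_\pm\|$. Then $\mu(a_+)=\mu(a_-)=:A$ and $D=2\mu(a_+\wedge a_-)$. By (A.3), $a_\pm\ge h_\pm/q$. If $A=0$ there is nothing to prove. Otherwise assume by symmetry that $h_+\ge h_-$. We have the two bounds
$$a_+\wedge a_-\ge h_-/q,\qquad a_+\wedge a_-\ge a_-\min\big(1,h_+/(qh_-)\big).$$
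If $h_+\le qh_-$, integrate both and multiply to get $(D/2)^2\ge Ah_+/q^2$. If $h_+>qh_-$, then $D/2\ge A\ge h_+/q$, and the same conclusion holds. Therefore
$$[\![w\ell]\!]^2=[\![a_++a_-]\!]^2\le4Ah_+\le q^2D^2.$$

*Second inequality.* Let $\bar g=P_{k+1}(g)$, $m=\mu(\bar g)$ and $h=\|w\|\in[1,q]$. For every $z$, (A.3) gives
$$q\Delta=q\iint\mu(dx)Q(x,dy)\big(g(y)-\bar g(x)\big)^2\ge Q\big((g-m)^2\big)(z)+w(z)\,\mu\big((\bar g-m)^2\big).$$
Hence
$$\big\|Q\big((g-m)^2\big)\big\|\le q\Delta,\qquad \mu\big((\bar g-m)^2\big)\le q\Delta/h.\tag{A.4}$$
By Jensen's inequality, $w(\bar g-m)^2\le q\Delta$, and so $\mu(w^2(\bar g-m)^2)\le q\Delta$. Since $\pi^-(\bar g)=0$, the Cauchy–Schwarz inequality gives
$$\pi^-(\bar g^2)+m^2=\mu\big(w(\bar g-m)^2\big)\le q\Delta/\sqrt h.\tag{A.5}$$
Thus $S=\Delta+\pi^-(\bar g^2)\le2q\Delta/\sqrt h$. The claim follows because $[\![w]\!]\le\sqrt h$.

*Third inequality.* By (A.4) and (A.5),
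$$(w\ell)^2\le w\,Q(g^2)\le w\,(2q\Delta+2m^2h)\le4q^{3/2}\Delta\,w.$$
Since $\mu(w)=1$ and $\|w\|\le q$, both terms in the definition of $[\![w\ell]\!]^2$ are at most $4q^{3/2}\Delta$. ∎
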